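\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\lr}{\mathrm{lr}}
\newcommand{\hk}{\hat{\kappa}}

\title{Preconditioning Ridge Regression\\under a Budget of Operations or Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a cheap preconditioner of any form can reduce the average condition number of ridge regression, for data with a prescribed spectrum and generic eigenvectors. Under a budget of arithmetic operations, low-rank preconditioning is optimal up to a factor of $\log d$ in the rank, and a rounded variant is optimal up to constants. Under a budget of bits, the answer for high-dimensional data is given by Shannon's distortion-rate function, up to a factor between $1$ and $4$. We compute this factor exactly for well separated outliers.
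\end{abstract}

\section{Introduction}
Given examples $(x_i,y_i)\in\R^d\times\R$ and $\lambda>0$, \emph{ridge regression} minimizes
\[
L(w)=\frac1{2n}\sum_{i=1}^n (w^\top x_i-y_i)^2+\frac\lambda2\|w\|^2~.
\]
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C=\frac1n\sum_i x_ix_i^\top$, and write the Hessian as
\[
A=C+\lambda I=\sum_{i=1}^d a_iu_iu_i^\top~,\qquad a_i=\lambda_i+\lambda~.
\]
A preconditioner is a positive definite (pd) matrix $P$. It is used by replacing each $x_i$ with $Tx_i$, where $T$ is a square matrix with $T^\top T=P^{-1}$. The runtime bound of SVRG~\cite{xz} then depends on the \emph{average condition number}
\[
\hk(P)=\frac{\tr(P^{-1}A)}{\lambda_{\min}(P^{-1}A)}~.
\]
Gonen, Orabona and Shalev-Shwartz~\cite{gos} allow about $dk$ operations per example. They spend this budget on a sketched version of $P_k=\sum_i\max\{a_i,a_k\}u_iu_i^\top$, a low-rank correction of a multiple of the identity, for which
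\begin{equation}\label{eq:gos}
\hk(P_k)=\frac{ka_k+\sum_{i>k}a_i}{a_d}\le\frac{k\lambda_k+\sum_{i>k}\lambda_i}{\lambda}+d~.
\end{equation}

Many other preconditioners fit the same budget: sparse triangular factors, Kronecker products, butterflies, hierarchical matrices, and products of these. They can move all $d$ eigenvalues, so eigenvalue interlacing places no limit on them. We ask whether any of them, or any construction not yet invented, admits a better guarantee than (\ref{eq:gos}) in terms of the spectrum.

Such a guarantee must survive a rotation of the data. We therefore fix the spectrum and let $U=(u_1,\ldots,u_d)$ be a uniformly random orthogonal matrix. The preconditioner may be chosen after seeing $A$, with unlimited computation. We charge only for applying it or for storing it.

We answer the question for both costs. For operations, we find the best tradeoff for every spectrum, up to absolute constants. It can be better than (\ref{eq:gos}) by a factor of $\log d$ in the rank, and by no more. For bits, we observe that the numerator in (\ref{eq:gos}) is the distortion in Shannon's reverse water-filling formula, and we prove a corresponding coding theorem and converse.

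\section{Main Results}
Throughout, $d\ge2$, $\log$ is in base two, and $\log_+=\max\{\log,0\}$. A \emph{circuit} of size $s$ starts from the coordinates of its input and makes $s$ steps. Each step forms $\alpha y+\beta z$ from two earlier values $y,z$, with arbitrary real constants $\alpha,\beta$. The outputs are chosen among the values. The \emph{size of $P$} is the least size of a circuit computing some $T$ with $T^\top T=P^{-1}$. Thus $P_k$ has size $O(dk)$.

For $\delta\in(0,\infty)^d$, define its \emph{logarithmic rank} $\lr(\delta)$, and let $K(r)$ be the best value reachable by rescaling the eigenvalues at logarithmic rank $r$:
\[
\lr(\delta)=\sum_{i=1}^d\min\Big\{1,\frac{|\log\delta_i|}{\log d}\Big\}~,\qquad
K(r)=\inf_{\lr(\delta)\le r}\ \frac{\sum_ia_i\delta_i}{\min_ia_i\delta_i}~.
\]
Ordinary rank would charge one unit for every $\delta_i\ne1$. Here a short move costs a fraction of a unit.

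\begin{theorem}\label{thm:ops}
There is an absolute constant $c$ such that for every $r\ge1$:
\begin{enumerate}
\item[(a)] With probability at least $1-d^{-dr}$ over $U$, for every spectrum, every $P$ of size at most $dr$ has $\hk(P)\ge K(cr)$.
\item[(b)] If $r\le d/\log^2d$, then for every $A$ some $P$ of size at most $cdr$ has $\hk(P)\le2K(r)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:low}
Let $\epsilon\in(0,1)$ and $8c\epsilon^{-2}r\log d\le k<d$. On the event in Theorem~\ref{thm:ops}(a), every $P$ of size at most $dr$ has
\[
\hk(P)\ge(1-\epsilon)\,\frac{ka_k+\sum_{i>k}a_i}{a_{d-k}}~.
\]
\end{corollary}
If $C$ has rank below $d-k$, the right-hand side is exactly $(1-\epsilon)\hk(P_k)$. If only $\lambda\ge\lambda_{d-k}$, it is at least half of this value. Without such a condition one should also correct the smallest eigenvalues, which $K$ takes into account.

We turn to bits. A $b$-bit format for preconditioners is simply a list of at most $2^b$ pd matrices. The list may depend on the spectrum, but not on $U$. For $R>0$, define the level $\theta$, the index $k$ and the distortion $D(R)$ by
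\[
\frac12\sum_i\log_+\frac{a_i}{\theta}=R~,\qquad k=|\{i:a_i>\theta\}|~,\qquad D(R)=k\theta+\sum_{i>k}a_i~.
\]
This is the distortion-rate function of $\cN(0,A)$~\cite{ct}. When $k<d$, let
\begin{equation}\label{eq:star}
K^\star(R)=\min_{0<\gamma<a_d}\frac{k\theta\,\Xi(\gamma)+\sum_{i>k}a_i}{\gamma}~,\qquad
\Xi(\gamma)=\det(I-\gamma A^{-1})^{-1/d}~.
\end{equation}
Since $\Xi\ge1$ and $\Xi(a_d/2)\le2$, we have $D(R)/a_d\le K^\star(R)\le4D(R)/a_d$.

\begin{theorem}\label{thm:bits}
Let $R>0$.
\begin{enumerate}
\item[(a)] Fix a list of at most $2^{d(R-2)}$ preconditioners. With probability at least $1-2^{1-d}$, all its members satisfy $\hk(P)\ge2^{-2R/m}D(R)/a_{d-m+1}$ for all $m\in[d]$.
\item[(b)] If $k<d$, there is a list of at most $2^{d(R+4)}$ preconditioners that, with probability at least $1-2^{1-d}$, contains a $P$ with $\hk(P)\le(1+6\sqrt{k/d})^2K^\star(R)$.
\item[(c)] Take a sequence of spectra and rates in which $a_d$ has multiplicity $\Omega(d)$ and
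\[
k\to\infty~,\quad k\log(a_1/a_d)=o(d)~,\quad a_{k+1}=O(a_d)~,\quad a_k/D(R)\to\infty~.
\]
For any lists of $2^{d(R+O(1))}$ preconditioners, with probability tending to one, all members satisfy $\hk(P)\ge(1-o(1))K^\star(R)$.
\end{enumerate}
\end{theorem}
Adding $6$ to $R$ divides $\theta$, and hence $D(R)$, by at most $2^{12/k}$. Suppose that $1\ll k\ll d$ and that the kernel of $C$ has dimension $m\gg R$. Then the best value of $\hk$ achievable with $d(R+4)$ bits lies between $(1-o(1))D(R)/\lambda$ and $(4+o(1))D(R)/\lambda$. In the setting of (c) it is asymptotic to $K^\star(R)$. Section~\ref{sec:gain} shows that both constants, $1$ and $4$, occur.

\subsection{Main challenges and perspective}
Counting parameters shows that a generic rank-$k$ matrix cannot be applied \emph{exactly} in $o(dk)$ steps. Three obstacles separate this fact from our results.
\begin{itemize}
\item A good preconditioner need not resemble $P_k$. In fact, by Theorem~\ref{thm:ops}(b), the parameter count predicts the wrong answer. We use an exact moment identity that holds whatever the spectrum of $P$ is.
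\item The constants in a circuit are unbounded, and a direct covering argument loses a factor of $\log(a_1/a_d)$. We first apply a M\"obius map that confines the spectrum of $P$ to $[1/d,d]$ and treats $P$ and $P^{-1}$ alike.
\item A quantization error raises the trace and also lowers the smallest eigenvalue. The second effect has no counterpart in Shannon's problem, and it produces the determinant in (\ref{eq:star}).
\end{itemize}
The proof of Theorem~\ref{thm:ops} applies equally to the ordinary condition number. Its lower bound also covers algebraic families with $O(dr)$ real parameters, however they are applied (Theorem~\ref{thm:dom}).

Our lower bounds concern generic eigenvectors. A dataset whose eigenvectors fit a given structure may do much better. Size measures the cost for one vector in exact arithmetic, and fast matrix multiplication can lower the cost per vector of a large batch. We do not determine the exact constant in Theorem~\ref{thm:bits} for general spectra.

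\subsection{Bias-complexity tradeoff}
For the SVRG bound to fit a runtime of order $ndk$, one needs $\hk(P)\lesssim nk$. For $n\ge d$, the preconditioner $P_k$ achieves this down to $\lambda=(k\lambda_k+\sum_{i>k}\lambda_i)/(nk)$~\cite{gos}. Corollary~\ref{cor:low} gives a converse. Let $j=\lceil32ck\log d\rceil<d$ and $\lambda\ge\lambda_{d-j}$. For generic eigenvectors, a preconditioner of size $dk$ with $\hk(P)\le nk$ can exist only if
\[
\lambda\ge\frac{j\lambda_j+\sum_{i>j}\lambda_i}{4nk}~.
\]

\section{Related Work}
\paragraph{Low-rank preconditioning:} The closest work is \cite{gos}, which proves (\ref{eq:gos}) and its sketched analogue. Nystr\"om preconditioners~\cite{ftu} are cheaper to construct, and recursive sketching yields much faster solvers~\cite{ds}. Optimality \emph{within} low-rank corrections is discussed in \cite{ftu}, and \cite{mom} bounds the rank needed by a class of momentum methods. To our knowledge, no earlier result compares low rank with all preconditioners of the same cost.

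\paragraph{Structured preconditioners:} Near-optimal members of several structured families can be found efficiently~\cite{jlm}. Negative results are known for particular families, such as circulant-like preconditioners for multilevel Toeplitz matrices~\cite{st}. Our bounds hold for all cheap families at once.

\paragraph{Oracle lower bounds:} The bounds of \cite{bhsw,dem} limit what can be learned about $A$ from matrix-vector products. In our setting $A$ is fully known, so those arguments do not apply.

\paragraph{Counting and quantization:} Matching a counting bound by table lookup is the method of Shannon and Lupanov~\cite{lup}; see \cite{lz} for its use in matrix-vector products. Lemma~\ref{lem:table} is a variable-length form of that construction. Sign patterns were used for approximation lower bounds by Warren~\cite{war}. Quantized preconditioners appear in \cite{ada}, where all entries of the matrix are transmitted. Our coding argument modifies the standard Gaussian test channel~\cite{ct} by shaping its noise.

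\section{Preliminaries}
\subsection{Additional notation and definitions}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For pd matrices, $M\approx_\alpha M'$ means $M/\alpha\preceq M'\preceq\alpha M$, which implies $\hk(M')\le\alpha^2\hk(M)$. The expressions $\lr(M)$ and $\max\{M,I\}$ are defined through the eigenvalues. Note that $\hk(P)$ does not change when $P$ is multiplied by a positive scalar.

A set of pd matrices has \emph{complexity $p$} if it is covered by the images of at most $d^p$ polynomial maps $\R^p\to\R^{d\times d}$, each of degree at most $p$. Allowing products and quotients of values in a circuit would change nothing: differentiating at one point gives a circuit of our kind, of the same size, for the same linear map.

\subsection{Known tools}\label{sec:tools}
\begin{enumerate}
\item[(F1)] For $m\ge q\ge2$, any $m$ polynomials of degree at most $\Delta$ in $q$ real variables realize at most $(50\Delta m/q)^q$ sign vectors in $\{-1,0,1\}^m$ (\cite{war}; see \cite[Theorem 6.2.1]{mat}).
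\item[(F2)] If a matrix with at most $d$ rows and columns has a circuit of size $s$, its transpose has one of size $O(s+d)$ \cite[Chapter 13]{bcs}.
\item[(F3)] A matrix with at most $d$ rows and columns, whose entries are independent, centered and bounded by $h$, has expected norm $O(h\sqrt d)$ \cite[Section 4.4]{ver}.
\item[(F4)] For a standard Gaussian $d\times k$ matrix $G$ and a fixed $S$, $\bE\|SG\|\le\|S\|_F+\sqrt k\|S\|$. An $\ell$-Lipschitz function of $G$ exceeds its mean by $2\ell$ with probability at most $e^{-2}$ \cite[Section 10]{hmt}.
\item[(F5)] If two subspaces of equal dimension have largest principal angle $\phi$, then the direct rotation $O$ from one to the other satisfies $\|O-I\|\le2\sin\phi$~\cite{dk}.
\end{enumerate}

\section{The Limits of Cheap Conditioning}
We first study a single preconditioner, then finite lists, and finally families with real parameters.

\subsection{The effect of a fixed preconditioner}
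Since $\tr(P^{-1}A)=\sum_ia_i\,u_i^\top P^{-1}u_i$, we need to know how small these diagonal entries can be. The identity behind the next lemma is the normalization of the matrix angular Gaussian distribution~\cite{chi}.

\begin{lemma}\label{lem:one}\textbf{(Diagonal entries in a random basis)}
Let $M$ be pd with $\det M=1$, and let $\xi_i=u_i^\top Mu_i$. For every $S\subseteq[d]$ and $R>0$,
\[
\bE\prod_{i\in S}\xi_i^{-d/2}\le1\qquad\text{and}\qquad
\Pr\Big[\frac12\sum_i\log_+\frac1{\xi_i}>R\Big]\le2^{-d(R-1)}~.
\]
\end{lemma}
\begin{proof}
Let $Z$ be a standard Gaussian $d\times|S|$ matrix. The frame $V=Z(Z^\top Z)^{-1/2}$ is distributed as $(u_i)_{i\in S}$ and is independent of $Z^\top Z$. We evaluate
\[
\bE\exp\big(-\tfrac12\tr(Z^\top(M-I)Z)\big)=\bE\exp\big(-\tfrac12\tr((V^\top MV-I)Z^\top Z)\big)
\]
in two ways. Integrating over the columns of $Z$, the left side is $(\det M)^{-|S|/2}=1$. Conditioning on $V$, the right side is $\bE\det(V^\top MV)^{-d/2}$. Hadamard's inequality now gives the first claim.

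On the event in the second claim, $S=\{i:\xi_i<1\}$ satisfies $\prod_{i\in S}\xi_i^{-d/2}>2^{dR}$. Apply Markov's inequality to each of the $2^d$ subsets.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{thm:bits}(a))}
Scale each member to have determinant one. Put $\xi_i=u_i^\top P^{-1}u_i$ and $\eta_i=u_i^\top Pu_i$. By Lemma~\ref{lem:one}, with probability at least $1-2^{1-d}$, both $\sum_i\log_+(1/\xi_i)$ and $\sum_i\log_+(1/\eta_i)$ are at most $2R$ for all members.

The function $x\mapsto a_ix+\theta\max\{\ln(1/x),0\}$ is minimized at $x=\min\{1,\theta/a_i\}$. Summing over $i$ gives $\sum_ia_i\xi_i+2R\theta\ln2\ge D(R)+2R\theta\ln2$, so $\tr(P^{-1}A)\ge D(R)$. One of the last $m$ indices has $\eta_j\ge2^{-2R/m}$, and hence
\[
\frac1{\lambda_{\min}(P^{-1}A)}=\|A^{-1/2}PA^{-1/2}\|\ge\frac{\eta_j}{a_j}\ge\frac{2^{-2R/m}}{a_{d-m+1}}~.\qedhere
\]
\end{proof}

\subsection{Families with real parameters}
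We now show that every member of a small family is dominated by a preconditioner that commutes with $A$ and has small logarithmic rank.

\begin{theorem}\label{thm:dom}
Let $\cQ$ have complexity $p\ge d$. With probability at least $1-d^{-p}$, for every $Q\in\cQ$ there are $t>0$ and $\delta$ with $\lr(\delta)\le300p/d$ such that
\begin{equation}\label{eq:dom}
\frac1{u_i^\top(tQ)^{-1}u_i}\le\delta_i\le u_i^\top(tQ)u_i\qquad\text{for all }i\in[d]~.
\end{equation}
\end{theorem}
The conclusion is preserved when $Q$, $t$ and $\delta$ are inverted, so $\cQ$ may describe either $P$ or $P^{-1}$. For the proof, define
\[
\Phi(Q)=(Q+I/d)(I+Q/d)^{-1}~.
\]
Its eigenvalues lie in $[1/d,d]$, and
\begin{equation}\label{eq:mob}
\Phi(Q)\preceq Q+I/d~,\qquad\Phi(Q)^{-1}=\Phi(Q^{-1})\preceq Q^{-1}+I/d~.
\end{equation}

\begin{lemma}\label{lem:net}\textbf{(A net without bounds on the parameters)}
Let $\cQ$ have complexity $p\le d^2$. The matrices $\Phi(tQ)$, with $Q\in\cQ$ and $t>0$, split into at most $d^{31p}$ classes such that $M\approx_{1+1/d}M'$ within each class.
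\end{lemma}
\begin{proof}
Fix one polynomial map. Each entry of $\Phi(tQ)$ is a ratio of polynomials of degree at most $d(p+1)$ in $p+1$ variables, with the positive denominator $\det(I+tQ/d)$. Compare every entry with every multiple of $d^{-3}$ in $[-d,d]$. These comparisons are signs of $d^2(2d^4+1)\le3d^6$ polynomials. By (F1), they have at most $(150d^7)^{p+1}\le d^{30p}$ outcomes.

Two matrices with the same outcome differ by at most $d^{-3}$ in each entry, and so by at most $d^{-2}$ in norm. Their eigenvalues are at least $1/d$, which gives the approximation. Finally, there are at most $d^p$ maps.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{thm:dom})}
As $t$ ranges over $(0,\infty)$, $\det\Phi(tQ)$ moves continuously from $d^{-d}$ to $d^d$. Choose $t$ so that it equals one. Put $\xi_i=u_i^\top(tQ)u_i$ and $\eta_i=u_i^\top(tQ)^{-1}u_i$. By Cauchy--Schwarz, $\xi_i\eta_i\ge1$. Let $\delta_i$ be the point of $[1/\eta_i,\xi_i]$ nearest to $1$. Then (\ref{eq:dom}) holds, and it remains to bound $\lr(\delta)$. Since $\lr(\delta)\le d$, we may assume $p\le d^2$.

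From each class of Lemma~\ref{lem:net} that contains a matrix of determinant one, choose such a matrix. Apply Lemma~\ref{lem:one} with $R=34(p/d)\log d$ to these representatives and their inverses. The total failure probability is at most $2d^{31p}d^{-33p}\le d^{-p}$.

Let $M$ represent the class of $\Phi(tQ)$. For an index with $\xi_i<1$, put $x=\max\{\xi_i,1/d\}$. Since $(\sqrt x-1/d)(\sqrt x-1)\le0$, we have $x+1/d\le(1+1/d)\sqrt x$. Together with (\ref{eq:mob}), this gives $u_i^\top Mu_i\le(1+1/d)^2\sqrt x$. Taking logarithms and summing,
\[
\sum_{i:\,\xi_i<1}\min\Big\{\log\frac1{\xi_i},\log d\Big\}\le2\sum_i\log_+\frac1{u_i^\top Mu_i}+4d\log\Big(1+\frac1d\Big)\le4R+6~.
\]
The same argument with $M^{-1}$ bounds the corresponding sum for $\eta$. Each $\delta_i\neq1$ equals either $\xi_i<1$ or $1/\eta_i>1$. Hence $\lr(\delta)\le(8R+12)/\log d\le300p/d$.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{thm:ops}(a))}
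We may assume $r\le d$, because $K(d)=d\le\hk(P)$. Let $s=\lfloor dr\rfloor$. A circuit of size $s$ can be wired in at most $(s+d)^{2s+d}\le d^{9s}$ ways. For each wiring, $Q=T^\top T$ is a polynomial of degree at most $2s$ in the $2s$ constants. So the matrices $Q=P^{-1}$ form a set of complexity $9s$, and Theorem~\ref{thm:dom} provides $\delta$ with $\lr(\delta)\le2700r$.

Look at the diagonal entries of $A^{1/2}(tQ)A^{1/2}$ and of its inverse in the basis $U$. By (\ref{eq:dom}),
\begin{gather*}
\tr(tQA)\ge\sum_ia_i\delta_i~,\qquad\lambda_{\max}(tQA)\ge\max_ia_i\delta_i~,\\
\lambda_{\min}(tQA)\le\min_ia_i\delta_i~.
\end{gather*}
This bounds both the average and the ordinary condition number. The event we used does not involve the spectrum.
\end{proof}

\begin{proof}\textbf{(of Corollary~\ref{cor:low})}
Let $\lr(\delta)\le cr$. The number $j$ of indices with $|\log\delta_i|>\epsilon/4$ is at most $4cr\log d/\epsilon\le\epsilon k/2$. Therefore $\min_ia_i\delta_i\le2^{\epsilon/4}a_{d-k}$, and
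\[
\sum_ia_i\delta_i\ge2^{-\epsilon/4}\sum_{i>j}a_i\ge2^{-\epsilon/4}(1-\epsilon/2)\Big(ka_k+\sum_{i>k}a_i\Big)~.
\]
It remains to use $2^{-\epsilon/2}(1-\epsilon/2)\ge1-\epsilon$.
\end{proof}

\section{Rounded Conditioning}
An eigenvector whose eigenvalue is moved by a factor $b$ needs only $O(1+\log b)$ bits per coordinate. Both constructions in this section exploit this.

\subsection{Saving operations}
\begin{lemma}\label{lem:table}\textbf{(Table lookup)}
Let $H\in\mathbb Z^{d\times k}$, $k\le d$, and $\ell=\sum_{i,j}\log(2+|H_{ij}|)$. Then $H$ and $H^\top$ have circuits of size $O(d+k\sqrt d+\ell/\log d)$.
\end{lemma}
\begin{proof}
Fix a prefix code in which an integer $z$ has length $O(\log(2+|z|))$. Call a run of consecutive entries in a row \emph{short} if its total code length is at most $\frac12\log d$. A short run is determined by its first column and its code, so there are at most $2k\sqrt d$ distinct ones. The linear form of each is computed in one step from that of the run without its last entry.

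Cut each row greedily into maximal short runs and single entries that are not short. Any two consecutive pieces have total code length above $\frac12\log d$. Thus there are $O(d+\ell/\log d)$ pieces, and adding them up computes $H$. For $H^\top$ use (F2).
\end{proof}

\begin{algorithm}[t]
\caption{Rounding a matrix $B\succeq I$}\label{alg:round}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $B=I+GG^\top$, where $G$ has orthogonal columns $g_i$; let $b_i=1+\|g_i\|^2$
\STATE \textbf{Parameter:} $h=c_1/\sqrt d$ for a small absolute constant $c_1$
\STATE Set to zero the columns with $\|g_i\|\le1/50$, and keep those with $b_i\ge d$ unchanged
\STATE Round every other entry to an adjacent multiple of $h$, independently and without bias
\STATE \textbf{Output:} $\hat B=I+\hat G\hat G^\top$, where $\hat G$ is the resulting matrix
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}\textbf{(Rounding)}
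Let $B\succeq I$ and $\lr(B)\le r$, where $1\le r\le d/\log^2d$. With probability at least $9/10$, Algorithm~\ref{alg:round} returns $\hat B\approx_{1.1}B$. Both $\hat B^{1/2}$ and $\hat B^{-1/2}$ have circuits of size $O(dr)$.
\end{lemma}
\begin{proof}
The deleted columns are orthogonal, so they form a matrix of norm at most $1/50$. By (F3), the rounding error has norm at most $1/50$ with probability $9/10$, if $c_1$ is small enough. In this case, for every $x$,
\[
\big|(x^\top\hat Bx)^{1/2}-(x^\top Bx)^{1/2}\big|\le\|(\hat G-G)^\top x\|\le0.04\,(x^\top Bx)^{1/2}~,
\]
which gives $\hat B\approx_{1.1}B$.

Each surviving column has $\log b_i=\Omega(1)$, so there are $k=O(r\log d)$ of them. At most $r$ are unchanged, and they cost $O(dr)$ steps. The others form $hH$, where $H$ is an integer matrix whose $i$-th column has norm $O(\sqrt{db_i})$. By concavity of the logarithm, this column contributes $O(d\log b_i)$ to $\ell$. Hence $\ell=O(dr\log d)$, and by Lemma~\ref{lem:table} both $\hat G$ and $\hat G^\top$ have circuits of size $O(dr)$.

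Finally, drop the zero columns. Then $\hat B^{\pm1/2}=I+\hat Gf(\hat G^\top\hat G)\hat G^\top$, where $f(x)=((1+x)^{\pm1/2}-1)/x$, extended continuously to $0$. The middle factor costs $O(k^2)=O(r^2\log^2d)=O(dr)$ steps.
\end{proof}

The lemma does not refer to $A$. It can therefore be applied directly to the sketched preconditioner of \cite{gos}, after scaling.

\begin{proof}\textbf{(of Theorem~\ref{thm:ops}(b))}
Let $\lr(\delta)\le r$ and $Q=\sum_i\delta_iu_iu_i^\top$. We treat the shrinking and the stretching directions in turn. Round $B_1=\max\{Q^{-1},I\}$ to $\hat B_1$, and put $Q'=\hat B_1^{1/2}Q\hat B_1^{1/2}$. This matrix has the same eigenvalues as $Q^{1/2}\hat B_1Q^{1/2}\approx_{1.1}\max\{Q,I\}$. Consequently $B_2=\max\{Q'/1.1,I\}$ satisfies $\lr(B_2)\le r$ and $B_2\approx_{1.1}Q'$.

Round $B_2$ to $\hat B_2$, and let $T=\hat B_2^{1/2}\hat B_1^{-1/2}$. It has a circuit of size $O(dr)$, and $T^\top T\approx_{1.21}Q$. Thus $P=(T^\top T)^{-1}$ has $\hk(P)\le1.47\sum_ia_i\delta_i/\min_ia_i\delta_i$. Take $\delta$ close to optimal.
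\end{proof}

\subsection{Saving bits}
\begin{proof}\textbf{(of Theorem~\ref{thm:bits}(b))}
Let $\gamma$ attain the minimum in (\ref{eq:star}), and put
\[
W=I-\gamma A^{-1}~,\qquad\tau=\theta\,\Xi(\gamma)~,\qquad\nu=\tr(A^{-1})/d~.
\]
Note that $\tau\ge\theta\ge a_d>\gamma$. Let $j\le k$ be the number of eigenvalues above $\tau$. Then
\begin{equation}\label{eq:three}
K^\star\ge\frac{j\tau+\sum_{i>j}a_i}{\gamma}~,\qquad K^\star\ge\frac{k\tau}\gamma~,\qquad K^\star\ge d~.
\end{equation}
If $j=0$, the identity is good enough. Otherwise, associate with $V=(v_1,\ldots,v_j)$ the preconditioner
\[
P=\gamma I+\rho^{-2}VV^\top~,\qquad\rho=1+\sqrt{\tau\nu}+3\sqrt{\tau k/(da_d)}~.
\]
The list consists of $\lfloor2^{d(R+4)}\rfloor$ independent draws from the \emph{reference law}, under which the $v_i\sim\cN(0,a_iI/d)$ are independent. To analyze it, fix $U$ and consider the \emph{tilted law}
\[
v_i=\sqrt{a_i-\tau}\,u_i+\sqrt\tau\,W^{1/2}z_i~,\qquad z_i\sim\cN(0,I/d)\ \text{independent}.
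\]
Write $\sigma_i=\tau/a_i$ and $Z=(z_1,\ldots,z_j)$.

\emph{The smallest eigenvalue.} We have $(A-\gamma I)^{-1/2}W^{1/2}=A^{-1/2}$ and $a_i-\tau\le a_i-\gamma$. By (F4), with tilted probability at least $1-e^{-2}$,
\[
\|(A-\gamma I)^{-1/2}V\|\le1+\sqrt\tau\,\|A^{-1/2}Z\|\le\rho~.
\]
Then $P\preceq A$, and so $\hk(P)\le\tr(P^{-1}A)$.

\emph{The trace.} Whenever $x=Vy+e$, we have $x^\top P^{-1}x\le\rho^2\|y\|^2+\|e\|^2/\gamma$. For $i\le j$ use
\[
\sqrt{a_i}\,u_i=\sqrt{1-\sigma_i}\,v_i+e_i~,\qquad e_i=\sqrt\tau\big(\sqrt{\sigma_i}\,u_i-\sqrt{1-\sigma_i}\,W^{1/2}z_i\big)~.
\]
With $S=\sum_{i\le j}(1-\sigma_i)\le k$ and $E=(e_1,\ldots,e_j)$, this gives
\begin{equation}\label{eq:trace}
\tr(P^{-1}A)\le S\rho^2+\frac{\|E\|_F^2}\gamma+\frac1\gamma\sum_{i>j}a_i~.
\end{equation}
Here $\bE\|E\|_F^2=\tau(j-S\gamma\nu)$. By (F4), $\|E\|_F$ exceeds the square root of this value by at most $2\sqrt{\tau/d}$, with probability at least $1-e^{-2}$. If we replace $\rho^2$ by $\tau\nu$ and $\|E\|_F^2$ by its mean, the right side of (\ref{eq:trace}) becomes $(j\tau+\sum_{i>j}a_i)/\gamma$. The triangle inequality in $\R^3$ and (\ref{eq:three}) therefore yield
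\[
\sqrt{\hk(P)}\le\sqrt{K^\star}+\sqrt k\Big(1+3\sqrt{\frac{\tau k}{da_d}}\Big)+2\sqrt{\frac\tau{d\gamma}}\le\Big(1+6\sqrt{\frac kd}\Big)\sqrt{K^\star}~.
\]

\emph{Change of measure.} The natural logarithm of the density of the tilted law with respect to the reference law is
\[
\frac d2\sum_{i\le j}\Big(\ln\frac{a_i}\theta-\|z_i\|^2+\big\|\sqrt{1-\sigma_i}\,u_i+\sqrt{\sigma_i}\,W^{1/2}z_i\big\|^2\Big)\le dR\ln2+\frac d2\sum_{i\le j}Y_i~,
\]
where we used $W\preceq I$ and set
\[
Y_i=(1-\sigma_i)(1-\|z_i\|^2)+2\sqrt{\sigma_i(1-\sigma_i)}\,u_i^\top W^{1/2}z_i~.
\]
The $Y_i$ are independent and centered, with variance at most $2/d$. By Chebyshev's inequality, $\frac d2\sum_iY_i\le2d$ with probability at least $7/8$.

All three events hold with tilted probability at least $1/2$. So a reference draw satisfies the desired bound with probability at least $\frac12\,2^{-dR}e^{-2d}$. The whole list fails with probability at most $\exp(-2^{d-1})\le2^{1-d}$. This holds for every $U$, so some fixed list has at most this failure probability over $U$.
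\end{proof}

The matching converse, Theorem~\ref{thm:bits}(c), is proved in the appendix.

\section{The Gain over Low-Rank Preconditioning}\label{sec:gain}
We evaluate the bounds on several spectra. All lower bounds hold with high probability over $U$, and $d$ is large.

\paragraph{Polynomial decay:} Fix $\beta>1$. Let $\lambda_i=i^{-\beta}$ for $i\le d/2$ and $\lambda_i=0$ otherwise. The synthetic data of \cite{gos} use the exponents $2$ and $4$ before normalization. The choice $\delta_i=\min\{1,a_k/a_i\}$ has $\sum_i|\log\delta_i|\le\beta k\log e$, so $\lr(\delta)=O(k/\log d)$. By Theorem~\ref{thm:ops} and Corollary~\ref{cor:low}, for $1\le r\le d/\log^2d$ the best preconditioner of size $cdr$ has
\[
\hk=\Theta\Big(d+\frac1{\lambda\,(r\log d)^{\beta-1}}\Big)~.
\]
When the second term dominates, this improves on $P_r$ by a factor of order $(\log d)^{\beta-1}$, and no construction improves on it by more.

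\paragraph{Large outliers:} Let $C$ have rank $k\le d/2$ with $\lambda_k\ge d^2\lambda$. If $\lr(\delta)<k/8$, then some $i\le k$ and some $i>k$ have $|\log\delta_i|<\frac18\log d$. Hence every preconditioner of size $dr$, with $1\le r<k/(8c)$, has $\hk\ge d^{7/4}$. On the other hand $\hk(P_{k+1})=d$. Here plain low rank is optimal up to a constant factor in size.

\paragraph{Clustering:} Conjugate gradient benefits from clustered eigenvalues, but cheap preconditioners cannot create a dominant cluster. Suppose that $P$ has size $dr$ and that all but $j$ eigenvalues of $P^{-1}A$ lie within a factor $\kappa$ of each other. A further rank-$j$ correction gives size $O(d(r+j))$ and condition number at most $\kappa$. By the proof of Theorem~\ref{thm:ops}(a), all but $O((r+j)\log d)$ eigenvalues of $A$ already lie within a factor $2\kappa$.

\paragraph{The constants $1$ and $4$:} If $a_d\,\tr(A^{-1})=o(d)$, then $\Xi(\gamma)\to1$ for each fixed ratio $\gamma/a_d<1$, and so $K^\star\sim D(R)/a_d$. For the other extreme, let $d=k^2$, let $a_i=k^4$ for $i\le k$ and $a_i=1$ otherwise, and let $R=k\log k$. Then $\theta=k^2$, Theorem~\ref{thm:bits}(c) applies, and
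\[
K^\star\sim\min_{0<\gamma<1}\frac{k^3}{\gamma(1-\gamma)}\sim4D(R)~.
\]

\begin{thebibliography}{99}
\small
\bibitem{ada} F.~Alimisis, P.~Davies and D.~Alistarh. Communication-efficient distributed optimization with quantized preconditioners. ICML, 2021.
\bibitem{bhsw} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{bcs} P.~B\"urgisser, M.~Clausen and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{chi} Y.~Chikuse. The matrix angular central Gaussian distribution. \emph{J. Multivariate Anal.}, 1990.
\bibitem{ct} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}, 2nd ed., Chapter 10. Wiley, 2006.
\bibitem{dk} C.~Davis and W.~Kahan. The rotation of eigenvectors by a perturbation, III. \emph{SIAM J. Numer. Anal.}, 1970.
\bibitem{dem} M.~Derezi\'nski, E.~Epperly and R.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
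\bibitem{ds} M.~Derezi\'nski and A.~Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.
\bibitem{ftu} Z.~Frangella, J.~Tropp and M.~Udell. Randomized Nystr\"om preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 2023.
\bibitem{gos} A.~Gonen, F.~Orabona and S.~Shalev-Shwartz. Solving ridge regression using sketched preconditioned SVRG. ICML, 2016.
\bibitem{hmt} N.~Halko, P.-G. Martinsson and J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem{jlm} A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford and K.~Tian. Structured semidefinite programming for recovering structured preconditioners. NeurIPS, 2023.
\bibitem{lz} E.~Liberty and S.~Zucker. The Mailman algorithm: a note on matrix-vector multiplication. \emph{Inform. Process. Lett.}, 2009.
\bibitem{lup} O.~Lupanov. On rectifier and contact-rectifier circuits. \emph{Dokl. Akad. Nauk SSSR}, 1956.
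\bibitem{mat} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem{mom} Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.
\bibitem{st} S.~Serra Capizzano and E.~Tyrtyshnikov. Any circulant-like preconditioner for multilevel matrices is not superlinear. \emph{SIAM J. Matrix Anal. Appl.}, 1999.
\bibitem{ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{war} H.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 1968.
\bibitem{xz} L.~Xiao and T.~Zhang. A proximal stochastic gradient method with progressive variance reduction. \emph{SIAM J. Optim.}, 2014.
\end{thebibliography}

\appendix
\section{Omitted Proofs}
\begin{proof}\textbf{(of Theorem~\ref{thm:bits}(c))}
Scale $A$ so that $a_d=1$, and let $c_0$ be a constant with $a_{k+1}\le c_0$. Write $D=D(R)\ge d$. The assumptions give $a_1\to\infty$, $k=o(d)$ and $R=o(d)$. Fix $\epsilon\in(0,1/6)$ and let $d$ be large.

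We apply Lemma~\ref{lem:one} $O(d)$ times for each member of the list. We use a rate $R'=R+O(1)$ in dimension $d$ and the rate $2R'$ in dimension $d-k$. If the $O(1)$ term is large enough, all applications succeed with probability tending to one. All $o(\cdot)$ terms are uniform over the list.

For a member $P$, let $\cV$ be the span of $k$ leading eigenvectors, chosen in advance. Write the restriction of $P$ to $\cV^\perp$ as $g\bar P$, where $\det\bar P=1$. Neither $\cV$ nor $\bar P$ depends on the scale of $P$. Now rescale $P$ so that $\lambda_{\min}(P^{-1}A)=1$. Then $Q=P^{-1}\succeq A^{-1}$ and $\hk(P)=\tr(QA)$. We may assume that $\hk(P)\le4D$, since $K^\star\le4D$.

\emph{Step 1: separating the outliers from the rest.} For $i\le k$, let $e_i$ be the projection of $u_i$ onto $\cV^\perp$. Since $P\preceq A$, we have $g\bar P\preceq c_0I$. Thus
\[
\sum_{i\le k}\|e_i\|^2\le c_0\sum_{i\le k}u_i^\top Qu_i\le4c_0D/a_k=o(1)~.
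\]
Let $O$ be the direct rotation from $\mathrm{span}(u_1,\ldots,u_k)$ to $\cV$. By (F5), $\|O-I\|=o(1)$. The vectors $u_i'=Ou_i$, $i>k$, form a uniformly random orthonormal basis of $\cV^\perp$ that is independent of $u_1,\ldots,u_k$. Put
\[
N=\sum_{i>k}u_iu_i^\top/a_i\preceq Q~,\qquad N'=ONO^\top~.
\]
We have $\|N-N'\|=o(1)$, and $N'\succeq I/c_0$ on $\cV^\perp$. Hence
\begin{equation}\label{eq:comp}
w^\top\bar P^{-1}w\ge g\,w^\top Nw\ge(1-\epsilon)g\,w^\top N'w\qquad\text{for all }w\in\cV^\perp~.
\end{equation}
From now on we view $N'$ as an operator on $\cV^\perp$.

\emph{Step 2: the small eigenvalues.} Apply Lemma~\ref{lem:one} in $\cV^\perp$ to $\bar P$. All but $o(d)$ indices $i>k$ satisfy $\eta_i:=u_i'^\top\bar Pu_i'\ge1-\epsilon$, and one of them has $a_i=1$. Inverting (\ref{eq:comp}) gives $(1-\epsilon)g\eta_i\le a_i$, so $(1-\epsilon)^2g\le1$.

Next consider the matrix that equals $\bar P^{-1}$ on $\cV^\perp$ and $\epsilon I$ on $\cV$. It is at most $gQ+\epsilon I$, and the $d$-th root of its determinant tends to one. Lemma~\ref{lem:one}, applied after normalization, gives $g\,u_i^\top Qu_i\ge1-2\epsilon$ for all but $o(d)$ indices. As $1\le a_i\le c_0$ for $i>k$,
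\begin{equation}\label{eq:tail}
g\sum_{i>k}a_i\,u_i^\top Qu_i\ge(1-3\epsilon)\sum_{i>k}a_i~.
\end{equation}

\emph{Step 3: the outliers.} Let $t=\lfloor d(1-\epsilon)^2g\rfloor/d\in[0,1]$ and $\gamma=(1-\epsilon)t$. By (\ref{eq:comp}), $\bar P^{-1}-tN'$ is pd. For $i\le k$ and $w\in\cV^\perp$, since $Nu_i=0$,
\[
0\le g\,(u_i-w)^\top(Q-N)(u_i-w)\le g\,u_i^\top Qu_i-2w^\top\bar P^{-1}e_i+w^\top(\bar P^{-1}-tN')w~.
\]
Minimizing over $w$,
\begin{equation}\label{eq:schur}
g\,u_i^\top Qu_i\ge e_i^\top M_te_i~,\qquad M_t=\bar P^{-1}(\bar P^{-1}-tN')^{-1}\bar P^{-1}~.
\end{equation}
By Hadamard's inequality and Step 2,
\[
\frac1{\det M_t}=\det\big(I-tN'^{1/2}\bar PN'^{1/2}\big)\le\prod_{i>k}\Big(1-\frac{t\eta_i}{a_i}\Big)\le\epsilon^{-o(d)}\det(I-\gamma A^{-1})~,
\]
where the last step uses $1-\gamma/a_i\ge\epsilon$ for the $o(d)$ exceptional indices. Also $\det M_t\ge1$. So $\mu=(\det M_t)^{1/(d-k)}$ is at least $(1-o(1))\,\Xi(\gamma)$.

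Let $\tilde M_t$ equal $M_t/\mu$ on $\cV^\perp$ and $a_1^{-2}I$ on $\cV$. The $d$-th root of its determinant is $a_1^{-2k/d}\to1$. For each of the $d+1$ possible values of $t$, this matrix, when defined, depends only on $N'$. It is therefore independent of $u_1,\ldots,u_k$. Conditioning on $N'$, the first part of Lemma~\ref{lem:one} and Markov's inequality give
\[
\Big(\prod_{i\le k}u_i^\top\tilde M_tu_i\Big)^{1/k}\ge(1-o(1))\,2^{-2R'/k}~.
\]
Now $(\prod_{i\le k}a_i)^{1/k}=2^{2R/k}\theta$ and $k\to\infty$. By the inequality of arithmetic and geometric means, $\sum_{i\le k}a_i\,u_i^\top\tilde M_tu_i\ge(1-o(1))k\theta$. The block on $\cV$ contributes at most $k/a_1=o(k\theta)$ to this sum. With (\ref{eq:schur}), we obtain
\begin{equation}\label{eq:head}
g\sum_{i\le k}a_i\,u_i^\top Qu_i\ge(1-o(1))\,k\theta\,\Xi(\gamma)~.
\end{equation}

\emph{Step 4: conclusion.} Adding (\ref{eq:tail}) and (\ref{eq:head}),
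\[
g\,\hk(P)\ge(1-3\epsilon)\Big(k\theta\,\Xi(\gamma)+\sum_{i>k}a_i\Big)\ge D/2~.
\]
Since $\hk(P)\le4D$, we get $g\ge1/8$. Therefore $1>\gamma\ge(1-\epsilon)^3g-1/d\ge(1-4\epsilon)g>0$. It follows that $\hk(P)\ge(1-3\epsilon)(1-4\epsilon)K^\star(R)$. As $\epsilon$ was arbitrary, the claim follows.
\end{proof}

\end{document}
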